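# Riemannian trust regions with a shifted inner iteration: doubly logarithmic complexity for symmetric eigenvalue and singular value problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riemannian trust-region method is analyzed on the trace costs that yield the symmetric eigenvalue decomposition, the singular value decomposition of a tall matrix, and leftmost invariant subspaces. The inner iteration is applied to the Hessian shifted by a fixed positive multiple of the gradient norm. In exact arithmetic, with the exponential, Cayley or polar retraction, accuracy $\epsilon$ is reached in $\mathrm{poly}(n)\log\log(1/\epsilon)$ iterations. This holds for every matrix of norm at most one and every initial point, whatever the spectral gaps. For the two full decompositions, truncated conjugate gradients suffice if the columns of the iterates are sorted. For invariant subspaces, a negative-curvature step is added. The order in $\epsilon$ is optimal among methods that use arithmetic operations and square roots. The bound can fail without the shift, and it can fail for retractions that match the exponential to any prescribed order.

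**Key words.** Optimization on manifolds, trust-region, truncated conjugate-gradient, retraction, worst-case complexity, clustered eigenvalues, singular value decomposition.

## 1 Introduction

The eigenvectors of a symmetric matrix $A$ can be found by minimizing $\operatorname{trace}(Q^TAQN)$ over the orthogonal group. Similar costs give singular vectors and invariant subspaces; see [Bro91, HM94]. Absil, Baker and Gallivan [ABG04, ABG07] introduced the Riemannian trust-region method (RTR) with these applications in view. They proved global convergence to stationary points and superlinear convergence near nondegenerate minimizers, and they observed convergence to a solution in all of their experiments. Their theory does not say how long the method takes to become fast, nor what happens when eigenvalues are multiple or clustered.

Later work gives partial answers. RTR finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations [BAC19], and cubic regularization does so in $O(\epsilon^{-3/2})$ [ABBC21]. The closest results are those of Goyens and Royer [GR24] and of Dragomir, Jiang, Sun and Boumal [DJSB26], who bound the time needed to enter a region of quadratic convergence. Their bounds are polynomial in the inverse of a nondegeneracy constant, which for eigenvalue problems is a spectral gap. Rebjock and Boumal [RB23] allow nonisolated minimizers, but their result is local. For steepest descent, the gap-free rate in [AV22] is algebraic. To our knowledge, the published bounds for RTR that hold uniformly in $A$ are all polynomial in $1/\epsilon$.

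We prove that, in exact arithmetic,

$$\mathrm{poly}(n)\,\log\log(1/\epsilon) \tag{1}$$

iterations suffice to bring both the gradient norm and the distance to the optimal value below $\epsilon$, for every $A$ with $\|A\|_2\le1$ and every initial point. The dependence on $\epsilon$ that Newton's method has near a nondegenerate solution thus holds globally and uniformly in the matrix.

The result concerns fixed integer weights $N$ and retractions that preserve block structure, such as the exponential, Cayley and polar retractions. It requires two changes to the method of [ABG04]. First, the inner iteration uses $\operatorname{Hess}f+\beta\|\operatorname{grad}f\|\,\mathrm{id}$, with any fixed $\beta>0$. Second, the method must be able to leave a saddle point. For the full decompositions it is enough to sort the columns of the iterate. For invariant subspaces we use a negative-curvature step or an exact subproblem solver.

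The argument runs as follows. The cost is a sum of squares with one term per spectral gap, and each term satisfies estimates that do not involve $A$. This keeps the trust-region radius away from zero. Every accepted step then either removes a fixed fraction of the optimality gap or contracts the gradient. Steps of the first kind occur only while the optimality gap is comparable to a spectral gap, so their number is independent of $\epsilon$. Steps of the second kind converge superlinearly between two consecutive scales.

Several ideas are borrowed. The shift is known from regularized Newton methods for convex problems [LFQY04, Doi23]. Our model estimate is a nonconvex relative of quasi-self-concordance [Bac10], and our gradient estimate is a relative of the tangential cone condition [HNS95]. Counting iterations scale by scale recalls [VY96].

Dedicated eigensolvers have long had matrix-independent guarantees: linear rates for the Jacobi and shifted QR methods [Par98], and doubly logarithmic bounds through polynomial root-finding [Ren87, PC99]. The polynomial in (1) has high degree, and we do not claim to improve on those solvers. What is new is such a guarantee for a general-purpose trust-region method.

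Section 2 introduces the algorithm and a class of costs. Section 3 treats the inner iteration, and Section 4 proves the complexity bound. The matrix problems are shown to belong to the class in Section 5. Section 6 gives lower bounds, and Section 7 concludes.

## 2 General theory

Let $f$ be a smooth function with minimum value $f_*$ on a Riemannian manifold $M$, and let $R$ be a second-order retraction. At $x\in M$, write

$$g=\operatorname{grad}f(x),\quad H=\operatorname{Hess}f(x),\quad G=\|g\|,\quad e=f(x)-f_*,\quad u=G+e.$$

For $\beta\ge0$, define

$$q^\beta(\eta)=\langle g,\eta\rangle+\tfrac12\langle H\eta,\eta\rangle+\tfrac12\beta G\|\eta\|^2,\qquad \omega^\beta(t)=-\min_{\|\eta\|\le t}q^\beta(\eta).$$

The superscript is omitted when $\beta=0$, and a subscript $k$ refers to the iterate $x_k$. Fix a maximal radius $\bar\Delta>0$.

Given a finite set $\Gamma\subset(0,\infty)$ of *scales* with $1\in\Gamma$, let

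$$\chi(t)=\max_{a\in\Gamma}\min(t/a,\,a/t).$$

Thus $-\log\chi(t)$ is the distance from $\log t$ to $\log\Gamma$, and $\chi(t')\le\chi(t)\max(t/t',t'/t)$.

**Definition 2.1 (graded cost)** *The pair $(f,R)$ is* graded, *with constants $L,K\ge1$ and scales $\Gamma$, if at every $x$ with $e>0$ we have $\|H\|\le L$, $u\le K$, and the following properties, where $\eta\in T_xM$ and $s=\|\eta\|$.*

- **(G1)** *$\omega(t)\ge t^2e/L$ for $0\le t\le1$.*
- **(G2)** *$W(\eta):=\langle H\eta,\eta\rangle+Les^2$ is nonnegative, and $|f(R_x\eta)-f(x)-q(\eta)|\le Ls\,W(\eta)$ if $s\le1/L$.*
- **(G3)** *$\|\operatorname{grad}f(R_x\eta)\|\le\|g+H\eta\|+Ks(\|H\eta\|+u)$ if $s\le\bar\Delta$.*
- **(G4)** *$e\le Ku\,\chi(u)$.*

*A point is* steep *if moreover $\omega(t)\ge te/L$ for $0\le t\le1$.*

As in [AG09], we allow an accepted candidate to be improved before it becomes the next iterate. Let $\pi:M\to M$ be a map that does not increase $f$ and multiplies the gradient norm by at most $K$. It will be either the identity or a sorting of columns.

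**Algorithm 1 (RTR)** *Parameters: $\Delta_0\in(0,\bar\Delta]$ and $\rho'\in(0,\frac14)$. Input: $x_0\in\pi(M)$. For $k=0,1,\dots$, as long as $e_k>0$:*

1. Compute a step $\eta_k$ with $\|\eta_k\|\le\Delta_k$.
2. Set $d_k=-q(\eta_k)$ and $\rho_k=\big(f(x_k)-f(R_{x_k}\eta_k)\big)/d_k$.
3. If $\rho_k<\frac14$, set $\Delta_{k+1}=\Delta_k/4$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise keep the radius.
4. If $\rho_k>\rho'$, accept the step and set $x_{k+1}=\pi(R_{x_k}\eta_k)$. Otherwise set $x_{k+1}=x_k$.

The ratio $\rho_k$ uses the unshifted model. The shift enters only through the step, which must satisfy two conditions with constants $c_1,t_1\in(0,1]$:

- **(S1)** $-q^\beta(\eta_k)\ge c_1\,\omega^\beta(\min(\Delta_k,t_1))$.
- **(S2)** If $\|\eta_k\|<\Delta_k$, then $\|g_k+H_k\eta_k+\beta G_k\eta_k\|\le G_k^2$.

Conditions (G1) and (S1) imply $d_k>0$ whenever $e_k>0$.

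## 3 Computing a trust-region step

Put $\mathcal H=H+\beta G\,\mathrm{id}$ and $\lambda=\max(0,-\lambda_{\min}(\mathcal H))$. For a graded cost, $\|\mathcal H\|\le h:=L+\beta K$. We use the Steihaug–Toint method [CGT00, Section 7.5] with stopping exponent one and $\kappa\in(0,1)$.

**Algorithm 2 (tCG)** *Set $\eta^0=0$, $r_0=g$, $\delta_0=-g$. For $j=0,1,\dots$:*

1. If $\|r_j\|\le G\min(G,\kappa)$, return $\eta^j$.
2. Move from $\eta^j$ in the direction $\delta_j$ for as long as $q^\beta$ decreases. If the sphere of radius $\Delta$ is met, return that point. Otherwise call the endpoint $\eta^{j+1}$.
3. Set $r_{j+1}=g+\mathcal H\eta^{j+1}$ and $\delta_{j+1}=-r_{j+1}+(\|r_{j+1}\|/\|r_j\|)^2\delta_j$.

The algorithm takes at most $\dim M$ steps. On a strictly convex model, without early stopping, it attains half of the optimal decrease [Yua00]. We need a substitute for indefinite models.

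**Lemma 3.1** *The output $\eta$ of Algorithm 2 satisfies $\omega^\beta(t)\le-3q^\beta(\eta)+2\lambda t^2$ for $0<t\le\min(\Delta,1/(2h))$.*

*Proof.* The case $g=0$ is immediate, so assume $g\ne0$. We use the standard relations $r_i\perp\eta^i$, $r_i\perp r_l$ for $l<i$, and $\delta_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$.

Follow the polygonal path of the algorithm until its norm reaches $t$ or it ends. Let $\eta^0,\dots,\eta^j$ be the vertices of norm less than $t$ met on the way. For $\|\xi\|\le t$ and $i\le j$, expansion at $\eta^i$ gives

$$q^\beta(\xi)\ge q^\beta(\eta)+\langle r_i,\xi\rangle-2\lambda t^2. \tag{2}$$

If the path ends at $\eta^j$, then $j\ge1$ and $-q^\beta(\eta)\ge-q^\beta(\eta^1)\ge G^2/(2h)\ge t\|r_j\|$. The claim follows from (2) with $i=j$.

Otherwise, let $\sigma_i=(\sum_{l\le i}\|r_l\|^{-2})^{-1/2}$. Averaging (2) with weights $\sigma_j^2/\|r_i\|^2$ gives

$$\omega^\beta(t)\le-q^\beta(\eta)+\sigma_jt+2\lambda t^2 .$$

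A displacement $\alpha\delta_i$ from $\eta^i$ along the path decreases $q^\beta$ by at least $\frac12\alpha\|r_i\|^2=\frac12\sigma_i\|\alpha\delta_i\|$, and $\sigma_i\ge\sigma_j$. The part of the path that we followed has length at least $t$. Hence $\sigma_jt\le-2q^\beta(\eta)$. ∎

When $\lambda>0$, an *eigenstep* is a vector $\xi$ with $\|\xi\|=\Delta$, $\langle g,\xi\rangle\le0$ and $\langle\mathcal H\xi,\xi\rangle\le-\lambda\Delta^2/2$.

**Proposition 3.2** *For a graded cost, each of the following steps satisfies (S1) and (S2) with $c_1=1/11$ and $t_1=\min(1/(2h),1/(5L^2))$:*

- **(a)** *a minimizer of $q^\beta$ in the trust region;*
- **(b)** *the output of Algorithm 2 or, when $\lambda>0$, an eigenstep, whichever has the smaller value of $q^\beta$;*
- **(c)** *the output of Algorithm 2 alone, if $x_k$ is steep.*

*Proof.* Condition (S2) and case (a) are clear. Let $t=\min(\Delta,t_1)$. An eigenstep decreases $q^\beta$ by at least $\lambda t^2/4$, so Lemma 3.1 gives (b).

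For (c), suppose $\lambda>0$. Then $\lambda+\beta G\le Le$ by (G2), and steepness gives

$$\omega^\beta(t)\ge te/L-\tfrac12Let^2\ge4Let^2\ge4\lambda t^2.$$

So $2\lambda t^2\le\frac12\omega^\beta(t)$ in all cases, and Lemma 3.1 gives $\omega^\beta(t)\le-6q^\beta(\eta)$. ∎

## 4 Convergence analysis

Throughout this section, $(f,R)$ is graded and (S1) holds.

### 4.1 The trust-region radius

Set $\Delta_*=\min(t_1,c_1/(18L^3))$ and $\underline\Delta=\min(\Delta_0,\Delta_*/4)$.

**Lemma 4.1** *We have $\Delta_k\ge\underline\Delta$ for all $k$. If $a$ of the first $k$ steps are accepted, then $k\le\frac32a+\log_4(\Delta_0/\underline\Delta)$.*

*Proof.* Suppose $\Delta=\Delta_k\le\Delta_*$, and write $\eta=\eta_k$ and $s=\|\eta\|$. By (S1),

$$d_k\ge c_1\omega^\beta(\Delta)+\tfrac12\beta Gs^2.$$

Since $q^\beta(\eta/2)=\frac12q^\beta(\eta)-\frac18\langle\mathcal H\eta,\eta\rangle$ and $q^\beta(\eta)\le0$, we have $\langle H\eta,\eta\rangle\le8\omega^\beta(\Delta)$. By (G1),

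$$s^2e/L\le\omega(s)\le\omega^\beta(\Delta)+\tfrac12\beta Gs^2 .$$

Hence $W(\eta)\le9L^2d_k/c_1$, and (G2) gives $|1-\rho_k|\le\frac12$. A radius at most $\Delta_*$ is therefore never reduced. The second claim follows from $\underline\Delta\le\Delta_k\le2^a4^{-(k-a)}\Delta_0$. ∎

If $\beta=0$, then (G1) and (S1) now show that every accepted step satisfies

$$e_{k+1}\le(1-\rho'c_1\underline\Delta^2/L)\,e_k. \tag{3}$$

Without the shift, a linear rate is all that holds in general (Proposition 6.2).

### 4.2 Doubly logarithmic complexity

The symbols $C,C_1,C_2,\dots$ denote numbers, at least $1$, that are bounded by a universal polynomial in

$$L,\ K,\ |\Gamma|,\ \beta,\ 1/\beta,\ 1/c_1,\ 1/t_1,\ 1/\rho',\ 1/\Delta_0,\ \bar\Delta .$$

The value of $C$ may change from line to line. None of these numbers depends on the position of the scales.

**Theorem 4.2 (global complexity)** *Let $(f,R)$ be graded, let $\beta>0$, and suppose that (S1) and (S2) hold. For every initial point and every $\epsilon\in(0,\frac1{16}]$, Algorithm 1 produces an iterate with $u_k\le\epsilon$ for some*

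$$k\le C\log\log(1/\epsilon).$$

*With the steps (a) of Proposition 3.2, this improves to $k\le C+c\,|\Gamma|\log\log(1/\epsilon)$, where $c$ is an absolute constant.*

*Proof.* By Lemma 4.1 it suffices to count accepted steps. Delete the others, renumber, and consider only the iterations before $u_k\le\epsilon$ first holds. Acceptance gives

$$\rho'd_k\le e_k-e_{k+1}\le e_k. \tag{4}$$

By (G1) and (S1), $\underline\Delta^2e_k/L\le\omega(\underline\Delta)\le d_k/c_1+\frac12\beta G_k\underline\Delta^2$. Hence

$$u_k\le C_1(d_k+G_k). \tag{5}$$

Let $T\ge\max(1,2/(\beta\underline\Delta^2))$, to be fixed shortly. Call iteration $k$ *fast* if $d_k<G_k/T$, and *slow* otherwise.

*Step 1: fast iterations contract the gradient.* Let $k$ be fast, and put $\vartheta=\sqrt{d_k/G_k}<1$. By (5), $G_k\le u_k\le2C_1G_k$. Since $d_k\ge\frac12\beta G_k\|\eta_k\|^2$, we have

$$\|\eta_k\|\le\sqrt{2/\beta}\,\vartheta<\underline\Delta,$$

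so (S2) applies. A step along $-g_k$ shows that

$$d_k\ge\tfrac12c_1G_k\min(\underline\Delta,G_k/h)\ge G_k^2/C,$$

where we used $G_k\le K$. Thus $G_k\le C\vartheta^2\le C\vartheta$. Now (S2) gives $\|g_k+H_k\eta_k\|\le CG_k\vartheta$ and $\|H_k\eta_k\|\le CG_k$. By (G3) and the assumption on $\pi$,

$$G_{k+1}\le C_2G_k\vartheta,$$

with $C_2$ independent of $T$. Fix $T=\max(4C_2^2,2/(\beta\underline\Delta^2))$. By (G4), $e_k\le CG_k\chi(G_k)$, so (4) gives $\vartheta^2\le C\chi(G_k)$. Every fast iteration therefore satisfies

$$G_{k+1}\le\tfrac12G_k,\qquad \max(G_{k+1},e_k)\le C_3G_k\sqrt{\chi(G_k)}. \tag{6}$$

*Step 2: at most $C$ iterations are slow.* If $k$ is slow, (4) and (5) give

$$e_k\le u_k\le C(e_k-e_{k+1})\le Ce_k. \tag{7}$$

Hence $e_{k+1}\le(1-1/C)e_k$. Moreover, by (G4),

$$\chi(e_k)\ge\chi(u_k)\,e_k/u_k\ge(e_k/u_k)^2/K\ge1/C.$$

Since $e_k$ is nonincreasing, the numbers $\log e_k$ with $k$ slow are separated by at least $1/C$. They all lie within $\log C$ of the set $\log\Gamma$, so there are at most $|\Gamma|(1+2C\log C)$ of them.

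*Step 3: runs of fast iterations are short.* Fix $C_4\ge3C_3$. Call a fast iteration *near* if $\chi(G_k)\ge C_4^{-4}$, and *far* otherwise. Consider a run of consecutive fast iterations. The gradient norm is at least halved at each of them, so the run contains at most $|\Gamma|(1+8\log_2C_4)$ near iterations.

For a far iteration, let $y_k=-\log\chi(G_k)$. Since $1\in\Gamma$ and $\epsilon/(2C_1)\le G_k\le K$, we have $1\le y_k\le\log(C/\epsilon)$. By (6), every later iteration $l$ of the run satisfies

$$\log G_l\le\log G_k-y_k/4. \tag{8}$$

Fix an integer $i\ge0$. For the far iterations with $2^i\le y_k<2^{i+1}$, the points $\log G_k$ lie in $2|\Gamma|$ intervals of length $2^i$. By (8), each interval contains at most five of these points. The run thus contains at most

$$10\,|\Gamma|\,\big(1+\log_2\log(C/\epsilon)\big) \tag{9}$$

far iterations. By Step 2 there are at most $C$ runs, which proves the first bound.

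*Step 4: exact steps.* For the steps (a), the optimality conditions [CGT00, Section 7.2] provide $\zeta\ge0$ with $(\mathcal H+\zeta)\eta_k=-g_k$ and $\mathcal H+\zeta\succeq0$, where $\zeta=0$ unless $\|\eta_k\|=\Delta_k$. They imply

$$\zeta\|\eta_k\|^2\le2d_k. \tag{10}$$

Together with (4), this gives $\|H_k\eta_k\|\le Cu_k$. By (G3) and (7), every slow iteration $j$ then satisfies $G_{j+1}\le C_5e_j$. Take $C_4=3C_3C_5$.

Let $k$ be far, let $l$ be a fast iteration in a later run, and let $j$ be the last slow iteration before $l$. Then

$$G_l\le G_{j+1}\le C_5e_j\le C_5e_k\le C_4G_k\sqrt{\chi(G_k)},$$

so (8) still holds. Consequently (9) bounds the number of far iterations in all runs together. The other iterations number at most $C$. ∎

## 5 Practical examples

### 5.1 Trace costs

Matrices carry the Frobenius inner product and norm, and $[X,Y]=XY-YX$. Let $A$ be symmetric of order $n$, with $\|A\|_2\le1$, eigenvalues $\lambda_1\le\dots\le\lambda_n$ and gaps $a_j=\lambda_{j+1}-\lambda_j$. Let $N\neq0$ be symmetric with integer eigenvalues $n\ge\mu_1\ge\dots\ge\mu_n=0$. Put $\nu=\mu_1$ and $\tau=\operatorname{trace}N$. Consider

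$$f(Q)=\langle B,N\rangle,\qquad B=Q^TAQ.$$

Its minimum over $O_n$ is $f_*=\sum_i\lambda_i\mu_i$.

In each example, $M$ is $O_n$, a subgroup or a quotient, and $f_*$ is attained on $M$. The tangent vectors at $Q$ are represented by $Q\Omega$, where $\Omega$ ranges over a fixed space $\mathcal S$ of skew-symmetric matrices. The geodesics are $Q\exp(t\Omega)$, so

$$q(\Omega)=\big\langle[B,\Omega]+\tfrac12[[B,\Omega],\Omega],\,N\big\rangle .$$

We use this formula for all skew $\Omega$, while $\omega$ always refers to $\mathcal S$.

Call $X$ *off-diagonal* if $\Pi X\Pi=0$ for every eigenprojector $\Pi$ of $N$. Such a matrix satisfies $\|X\|\le\|[X,N]\|$, and every matrix satisfies $\|[X,N]\|\le\nu\|X\|$. A *leading projector* is the orthogonal projector onto the first $j$ vectors of an orthonormal eigenbasis of $N$, ordered by decreasing eigenvalue. For a projector $E$, write $\bar E=I-E$.

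For unit eigenvectors $x,y$ of $N$ with eigenvalues $\mu_x>\mu_y$, put $\Omega_{xy}=yx^T-xy^T$. Then

$$q(\alpha\Omega_{xy})=(\mu_x-\mu_y)\big(2\alpha\,x^TBy+\alpha^2(y^TBy-x^TBx)\big). \tag{11}$$

The rotation $\exp(\arctan(\alpha)\,\Omega_{xy})$ changes $f$ by exactly $q(\alpha\Omega_{xy})/(1+\alpha^2)$.

We require three properties of $\mathcal S$.

- **(P1)** $[B,N]\in\mathcal S$, and $[[B,\Omega],N]\in\mathcal S$ for $\Omega\in\mathcal S$.
- **(P2)** $[E,\Omega]$ is off-diagonal if $\Omega\in\mathcal S$ and $E$ is a leading projector of rank $j$ with $a_j>0$.
- **(P3)** $-q(\alpha\Omega_{xy})\le2\omega(2|\alpha|)$ for all $x,y,\alpha$ as above.

All three are immediate when $\mathcal S$ consists of all off-diagonal skew matrices.

Polarization and the Jacobi identity give

$$\langle H\Omega,\Xi\rangle=\langle[[B,\Omega],N],\Xi\rangle+\tfrac12\langle[B,N],[\Xi,\Omega]\rangle.$$

Hence (P1) implies

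$$g=[B,N],\qquad\|H\Omega-[[B,\Omega],N]\|\le G\|\Omega\|,\qquad\|H\|\le2\nu,\qquad u\le3n^2. \tag{12}$$

**Definition 5.1 (block-preserving retraction)** *Let $R_Q(Q\Omega)=Q\varphi(\Omega)$, where $\varphi(\Omega)=I+\Omega+\frac12\Omega^2+w(\Omega)$ maps skew matrices into $O_n$. Assume that $w(0)=0$ and that, for some $\ell\ge1$ and every $s$, the map $w$ is $\ell s^2$-Lipschitz on the ball of radius $s$. The retraction is* block-preserving *if $\varphi(\Omega)$ commutes with every leading projector that commutes with $\Omega$.*

The exponential, the Cayley map $(I-\Omega/2)^{-1}(I+\Omega/2)$ and the polar map $(I+\Omega)(I-\Omega^2)^{-1/2}$ qualify with an absolute constant $\ell$. Indeed, they are scalar functions of $\Omega$ with bounded third derivative on the imaginary axis, and scalar Lipschitz constants carry over to normal matrices in the Frobenius norm [Bha97, Chap. VII].

At a given $Q$, choose an ordered eigenbasis of $N$ in which the compression of $B$ to each eigenspace is diagonal with nondecreasing entries. We call this basis *adapted*, and denote the diagonal of $B$ in it by $b_1,\dots,b_n$. The point $Q$ is *sorted* if $b_1\le\dots\le b_n$.

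**Lemma 5.2** *Let $\gamma\ge0$. If $-q(\alpha\Omega_{xy})\le\gamma(1+\alpha^2)$ for all $x,y,\alpha$, then $b_i-\lambda_i\le6\nu\gamma$ for all $i$.*

*Proof.* By the Courant–Fischer theorem, it suffices to show that $v^TBv\ge b_i-6\nu\gamma$ for every unit vector $v$ spanned by the adapted basis vectors $i,\dots,n$. Write $v=\sum_{l=0}^rv_lx_l$ with $v_l\ge0$ and $r\le\nu$. Here the $x_l$ are unit vectors of that span, lying in successive eigenspaces of $N$ starting from that of $\mu_i$.

Put $h_l=x_l^TBx_l-b_i$. Then $h_0\ge0$, and letting $\alpha\to\infty$ in (11) gives $h_l\ge-\gamma$. For $j<l$ and all $\alpha\ge0$, the hypothesis therefore yields

$$2\alpha|x_j^TBx_l|\le(h_l+2\gamma)\alpha^2+\gamma/(l-j).$$

Thus $|x_j^TBx_l|^2\le(h_l+2\gamma)\gamma/(l-j)$. With $\tilde v_l=\sum_{j<l}v_j/\sqrt{l-j}$, we obtain

$$v^TBv-b_i\ge\sum_l\Big(h_lv_l^2-2\sqrt{(h_l+2\gamma)\gamma}\;v_l\tilde v_l\Big)\ge-2\gamma-\gamma\sum_l\tilde v_l^2 .$$

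Young's convolution inequality bounds the last sum by $(\sum_{j\le\nu}j^{-1/2})^2\le4\nu$. ∎

**Theorem 5.3** *Assume (P1)–(P3), and let $R$ be block-preserving. Then $(f,R)$ is graded with $L=48\ell\nu\tau$, with $K$ polynomial in $n,\ell,\bar\Delta$, and with $\Gamma=\{1\}\cup\{a_j:a_j>0\}$. Every sorted point is steep.*

*Proof of (G1) and steepness.* Let $0<t\le1$. By (P3), $-q(\alpha\Omega_{xy})\le2\omega(t)$ for $|\alpha|\le t/2$. For larger $|\alpha|$, the form of (11) extends this bound to $2\omega(t)(2\alpha/t)^2$. Lemma 5.2 therefore applies with $\gamma=8\omega(t)/t^2$, and

$$e=\sum_i\mu_i(b_i-\lambda_i)\le6\nu\tau\gamma\le L\,\omega(t)/t^2 .$$

At a sorted point, the coefficient of $\alpha^2$ in (11) is nonnegative. The bound for larger $|\alpha|$ then improves to $2\omega(t)(2|\alpha|/t)$, and we may take $\gamma=2\omega(t)/t$. This proves steepness.

*Proof of (G2).* We first write the cost as a sum of squares. We have $B=\lambda_nI-\sum_ja_jP_j$, where $P_j$ projects onto the $j$ leftmost eigenvectors of $B$. Here and below, only indices with $a_j>0$ occur. Let $S_j$ and $T_j$ be the square roots of the positive and negative parts of $N-\mu_jI$. Define

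$$F_j(X)=\bar P_jXS_j+P_jXT_j,\qquad(X,Y)=\sum_ja_j\langle F_j(X),F_j(Y)\rangle,\qquad|X|^2=(X,X).$$

For orthogonal $X$, one has $\|F_j(X)\|^2=\sum_{i\le j}\mu_i-\langle X^TP_jX,N\rangle$. Therefore

$$f(QX)-f_*=|X|^2,\qquad e=|I|^2,\qquad q(\Omega)=2(I,\Omega)+|\Omega|^2+(I,\Omega^2). \tag{13}$$

Fix $j$ and drop it from $P,S,T,F$. We claim that some leading projector $E$ of rank $j$ satisfies

$$\|P-E\|_2\le\|F(I)\|. \tag{14}$$

Let $\Pi_+,\Pi_0,\Pi_-$ be the spectral projectors of $N$ for eigenvalues above, at and below $\mu_j$, and let $j_0=j-\operatorname{rank}\Pi_+$. Take $E=\Pi_++E_0$, where $E_0$ projects onto $j_0$ dominant eigenvectors of $\Pi_0P\Pi_0$ in the range of $\Pi_0$. There is a projector $P'\preceq P$ of rank $j_0$ with $\Pi_+P'=0$, so

$$\operatorname{trace}(PE_0)\ge\operatorname{trace}(\Pi_0P'\Pi_0)\ge j_0-\|P\Pi_-\|^2.$$

It follows that

$$\|\bar PE\|^2=\|P\bar E\|^2=j-\operatorname{trace}(PE)\le\|\bar P\Pi_+\|^2+\|P\Pi_-\|^2\le\|F(I)\|^2.$$

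The two terms of $E-P=\bar PE-P\bar E$ have orthogonal ranges and orthogonal row spaces. This proves (14).

Let $F^E(X)=\bar EXS+EXT$. Since $ES=S$ and $ET=0$,

$$F(X)-F^E(X)=(E-P)X(S-T),\qquad\|F^E(X)\|\le\sqrt\nu\,\|[E,X]\|. \tag{15}$$

Let $\Omega\in\mathcal S$ and $s=\|\Omega\|$. In an eigenbasis of $N$ with $E=\operatorname{diag}(I_j,0)$, property (P2) gives

$$\|F^E(\Omega)\|^2=\sum_{i\le j<l}(\mu_i-\mu_l)\Omega_{il}^2\ge\tfrac12\|[E,\Omega]\|^2 .$$

With (14), (15) and $\|S-T\|_2\le\sqrt\nu$, this yields

$$\|[E,\Omega]\|\le\sqrt2\,\big(\|F(\Omega)\|+\sqrt\nu\,s\|F(I)\|\big). \tag{16}$$

Now let $\psi$ be a map on skew matrices that vanishes at $0$, is $c$-Lipschitz on the ball of radius $s$, and preserves commutation with $E$. The matrix $\Omega_0=E\Omega E+\bar E\Omega\bar E$ lies in that ball and commutes with $E$, and $\|\Omega-\Omega_0\|=\|[E,\Omega]\|$. Hence

$$\|[E,\psi(\Omega)]\|\le\|\psi(\Omega)-\psi(\Omega_0)\|\le c\,\|[E,\Omega]\|. \tag{17}$$

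Combining (14)–(17), we find

$$\|F(\psi(\Omega))\|\le c\sqrt\nu\,\big(\|[E,\Omega]\|+s\|F(I)\|\big)\le3c\sqrt\nu\,\big(\|F(\Omega)\|^2+\nu s^2\|F(I)\|^2\big)^{1/2}.$$

The constant does not depend on $j$, so we may square and sum with the weights $a_j$. Put $z^2=|\Omega|^2+\nu es^2$. The choices $\psi(\Omega)=\Omega^2$ and $\psi=w$ give

$$|\Omega^2|\le6\sqrt\nu\,sz,\qquad|w(\Omega)|\le3\ell\sqrt\nu\,s^2z .$$

By (13) and the first of these bounds,

$$\tfrac12\langle H\Omega,\Omega\rangle\ge z^2-\nu es^2-6\sqrt{\nu e}\,sz\ge\tfrac12z^2-19\nu es^2. \tag{18}$$

Thus $W(\Omega)\ge z^2$. For $s\le1/L$, the matrix $Y=\frac12\Omega^2+w(\Omega)$ satisfies $|Y|\le6\ell\sqrt\nu\,sz$. By (13), the model error equals $2(I,w(\Omega))+2(\Omega,Y)+|Y|^2$. Its absolute value is at most

$$\big(6\ell+12\ell\sqrt\nu+36\ell^2\nu s\big)sz^2\le Ls\,W(\Omega).$$

*Proof of (G4).* No plane rotation decreases $f$ by more than $e$, so Lemma 5.2 applies with $\gamma=e$. Since $\sum_i(b_i-\lambda_i)=0$,

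$$|b_i-\lambda_i|\le6n^2e,\qquad\sum_i|b_i-\lambda_i|\le12n^2e. \tag{19}$$

In the adapted basis, let $\Lambda=\operatorname{diag}(\lambda_i)$ and $E_j=\operatorname{diag}(I_j,0)$. The off-diagonal part of $B$ has norm at most $G$, so

$$\|B-\Lambda\|\le12n^2u. \tag{20}$$

Write $B=V\Lambda V^T$ with $V$ orthogonal. The usual Davis–Kahan computation gives

$$\|B-\Lambda\|^2=\sum_{i,l}V_{il}^2(\lambda_i-\lambda_l)^2\ge a_j^2\|[E_j,V]\|^2=a_j^2\|P_j-E_j\|^2.$$

Relations (15) hold for every leading projector of rank $j$. With $X=I$, they give

$$\|F_j(I)\|^2\le\nu\|P_j-E_j\|^2\le n\min(n,\,144n^4u^2/a_j^2).$$

Multiplying by $a_j$ and summing yields $e\le144n^6u\,\chi(u)$.

*Proof of (G3).* Here $C$ denotes a polynomial in $n,\ell,\bar\Delta$. Let $s=\|\Omega\|\le\bar\Delta$ and $X=\varphi(\Omega)=I+\Omega+Y$. By (P2), the matrix $[\Lambda,\Omega]=-\sum_ja_j[E_j,\Omega]$ is off-diagonal. By (12) and (20),

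$$\|[\Lambda,\Omega]\|\le\|[[\Lambda,\Omega],N]\|\le\|H\Omega\|+Cu.$$

Inequality (17) holds for each $E_j$, and $a_j\|[E_j,\Omega]\|\le\|[\Lambda,\Omega]\|$. Hence $\|[\Lambda,Y]\|\le Cs\|[\Lambda,\Omega]\|$. Using (20) again,

$$\|[B,\Omega]\|\le\|H\Omega\|+Cu,\qquad\|[B,Y]\|\le Cs(\|H\Omega\|+u).$$

The right-hand side of the identity

$$X^TBX-B-[B,\Omega]=(X-I)^T[B,\Omega]+X^T[B,Y]$$

therefore has norm at most $Cs(\|H\Omega\|+u)$. The new gradient is $[X^TBX,N]$, so (12) gives (G3). ∎

The matrix $A$ enters Theorem 5.3 only through the position of at most $n$ scales, on which Theorem 4.2 does not depend. In the three results below, $\beta>0$, $\rho'$, $\Delta_0$ and $\bar\Delta$ are fixed, $0<\epsilon\le\frac1{16}$, and the initial point is arbitrary. With the steps (a), each bound improves to $\mathrm{poly}(n)+O(n\log\log(1/\epsilon))$.

### 5.2 Symmetric eigenvalue decomposition

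Take $M=O_n$ and $N=\operatorname{diag}(n-1,\dots,1,0)$. Every skew matrix is off-diagonal, so (P1)–(P3) hold. Let $\pi$ permute the columns of $Q$ so that the diagonal of $B$ is nondecreasing. This does not increase $f$. It preserves the off-diagonal norm of $B$, so it multiplies $G$ by at most $\nu$.

Products of Givens rotations, suggested in [ABG04], can also be used. Split $\Omega$ into its components $\Omega_1,\dots,\Omega_r$ in the coordinate planes, and let $\varphi(\Omega)=X_1\cdots X_rX_r\cdots X_1$ with $X_i=\exp(\Omega_i/2)$. This map agrees with the exponential to second order, and its third derivative has norm at most $n^3$. If $\Omega$ commutes with a leading projector, so does each factor. Definition 5.1 thus holds with $\ell=n^3$.

Theorems 4.2 and 5.3, with Proposition 3.2, now give the main result.

**Theorem 5.4 (eigenvalue decomposition)** *Let $A$ be symmetric with $\|A\|_2\le1$. Run Algorithm 1 with sorting, with the shifted inner iteration of Algorithm 2, and with the exponential, Cayley, polar or Givens retraction. Within $\mathrm{poly}(n)\log\log(1/\epsilon)$ outer and inner iterations, it produces $Q\in O_n$ with*

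$$f(Q)-f_*\le\epsilon,\qquad\|A-Q\operatorname{diag}(b_1,\dots,b_n)Q^T\|\le\epsilon.$$

*With the steps (a) or (b), the same bound on the outer iterations holds without sorting.*

### 5.3 Singular value decomposition

Let $A_0\in\mathbb R^{m\times p}$ with $m>p$, and let $n=m+p$. On $M=O_m\times O_p$, consider the cost $\operatorname{trace}(U^TA_0VN_0)$ with $N_0=[-2\operatorname{diag}(p,\dots,1)\mid0]$. This is the trace cost for

$$A=\begin{bmatrix}0&A_0\\A_0^T&0\end{bmatrix},\qquad N=pI+\frac12\begin{bmatrix}0&N_0^T\\N_0&0\end{bmatrix},\qquad Q=\operatorname{diag}(U,V).$$

The eigenvalues of $N$ are $0,\dots,2p$. They are simple except for $p$, which has multiplicity $m-p$. If $s_1,\dots,s_p$ is the diagonal of $U^TA_0V$, then

$$(b_i)=(-s_1,\dots,-s_p,0,\dots,0,s_p,\dots,s_1).$$

In particular, $f_*$ is attained at an ordered SVD. Let $\pi$ change signs and permute pairs of columns so that $s_1\ge\dots\ge s_p\ge0$. As before, $\pi$ does not increase $f$ and preserves the off-diagonal norm.

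Let $Z=\operatorname{diag}(I_m,-I_p)$. The space $\mathcal S$ consists of the skew matrices that commute with $Z$. Both $B$ and $N-pI$ anticommute with $Z$, which gives (P1). If $a_j>0$, then $j\le p$ or $j\ge m$. The leading projector of rank $j$ is then a sum of eigenprojectors of $N$, which gives (P2).

For (P3), put $\Omega=\alpha\Omega_{xy}$ and $\Omega'=Z\Omega Z$. Then $q(\Omega')=q(\Omega)$ and $\Omega+\Omega'\in\mathcal S$. Suppose first that $y\ne\pm Zx$. The cross term in $q(\Omega+\Omega')$ is

$$\tfrac12\big\langle B,\,[[N,\Omega],\Omega']+[[N,\Omega'],\Omega]\big\rangle.$$

If neither eigenvalue equals $p$, then $x,y,Zx,Zy$ are orthonormal and both brackets vanish. If $\mu_y=p$, then $Zy=y$, and the brackets are combinations of $x(Zx)^T$ and its transpose. The cross term again vanishes, because $BZ$ is skew. The case $\mu_x=p$ is symmetric. Since $\|\Omega+\Omega'\|=2|\alpha|$, we obtain $-q(\Omega)\le\frac12\omega(2|\alpha|)$.

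If $y=\pm Zx$, then (11) reads $q(\Omega)=-4(\mu_x-p)\alpha^2x^TBx$. Take a unit eigenvector $y_0$ for the eigenvalue $p$, with its sign chosen so that $\alpha\,x^TBy_0\le0$. Then $q(\Omega)\ge4q(\alpha\Omega_{xy_0})\ge-2\omega(2|\alpha|)$. This proves (P3), and hence the following result.

**Theorem 5.5 (singular value decomposition)** *Let $m>p$ and $\|A_0\|_2\le1$. Use the exponential, Cayley or polar retraction, and either Algorithm 2 with sorting or the steps (a) or (b). Within $\mathrm{poly}(n)\log\log(1/\epsilon)$ iterations, Algorithm 1 produces $(U,V)$ with $f-f_*\le\epsilon$ and $\|A_0-U\Sigma V^T\|\le\epsilon$, where $\Sigma$ is the diagonal part of $U^TA_0V$.*

### 5.4 Leftmost invariant subspaces

Take $N=\operatorname{diag}(I_p,0)$ with $1\le p<n$, and let $\mathcal S$ consist of the off-diagonal skew matrices. Then $M=O_n/(O_p\times O_{n-p})$ is the Grassmann manifold. The cost is the block Rayleigh quotient of the first $p$ columns $Y$ of $Q$. The polar map induces the usual retraction $\operatorname{span}(Y+\eta)$. Properties (P1)–(P3) hold, so we obtain the following.

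**Theorem 5.6 (invariant subspaces)** *Let $A$ be symmetric with $\|A\|_2\le1$. Use the exponential, Cayley or polar retraction, and the steps (a) or (b). Within $\mathrm{poly}(n)\log\log(1/\epsilon)$ iterations, Algorithm 1 produces an orthonormal $Y$ with*

$$\operatorname{trace}(Y^TAY)\le\lambda_1+\dots+\lambda_p+\epsilon,\qquad\|AY-Y(Y^TAY)\|\le\epsilon .$$

No gap between $\lambda_p$ and $\lambda_{p+1}$ is assumed. Since $L=48\ell p$ here, (3) also shows that the unshifted method with the steps (a) or (b) reaches $e\le\epsilon$ in $\mathrm{poly}(p)\log(1/\epsilon)$ iterations, independently of $n$.

## 6 Lower bounds

We first record that the order in $\epsilon$ cannot be improved. The argument is classical in nature; compare [Ren87].

**Proposition 6.1** *Let $A$ be a rational symmetric $3\times3$ matrix with irreducible characteristic polynomial. A computation that starts from a fixed finite set of rationals and uses arithmetic operations and square roots needs $\Omega(\log\log(1/\epsilon))$ operations to approximate an eigenvalue of $A$ within $\epsilon$.*

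*Proof.* After $k$ operations, a computed number has logarithmic Weil height $O(2^k)$, and its degree is a power of two not exceeding $2^k$. Its difference from an eigenvalue is therefore nonzero, of degree at most $3\cdot2^k$ and height $O(2^k)$. A nonzero algebraic number has modulus at least $\exp(-\text{degree}\times\text{height})$ [BG06, Section 1.5]. Hence $\epsilon\ge\exp(-O(4^k))$. ∎

With the Cayley retraction and rational data, the tCG method of Theorem 5.4 is such a computation. It uses $\mathrm{poly}(n)$ operations per iteration.

The next result shows that the shift cannot be dropped from Theorem 4.2.

**Proposition 6.2** *Let $A=\operatorname{diag}(-1,0,0)$ and $N=\operatorname{diag}(2,1,0)$. Use the exponential, the steps (a) with $\beta=0$, and no sorting. If $\bar\Delta$ is small enough, there are $Q_0$ and $c>0$ such that $e_k\ge c^ke_0>0$ for all $k$.*

*Proof.* Write the first row of $Q$ as $(v,y^T)$ with $y\in\mathbb R^2$. Put

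$$D=\operatorname{diag}(1,2),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad-\Omega=\begin{bmatrix}0&-\xi^T\\\xi&\theta J\end{bmatrix},\qquad r=y+v\xi+\theta Jy .$$

Then $e=y^TDy$, and

$$e+q(\Omega)=r^TDr+\theta\,y^TDJ(r-y)-(y^TD\xi)(\xi^Ty).$$

Choose $Q_0$ with $y\ne0$ small compared with $\underline\Delta^2$. By descent, $y$ remains small.

For $\theta=1$ and $r-y=\frac12D^{-1}JDy$, the quadratic part of $q$ equals $-\frac14\|D^{-1/2}JDy\|^2+O(\|y\|^4)<0$. The exact step therefore lies on the boundary. The inequality $q(\Omega)\le0$ forces $r,\xi=O(\|y\|)$, so $\Delta_k/2\le|\theta|\le\Delta_k$ and $d_k=O(\|y\|^2)$. By (10), stationarity in $\xi$ gives

$$r=\tfrac\theta2D^{-1}JDy+O(\|y\|^3/\underline\Delta^2).$$

Expanding the exponential, the new value of $y$ is

$$y_+=\tfrac\theta2(D^{-1}JD-J)\,y+O\big(\theta^2\|y\|+\|y\|^3/\underline\Delta^2\big).$$

The matrix $D^{-1}JD-J$ is invertible, so $\|y_+\|\ge c'\underline\Delta\|y\|$ for some $c'>0$. ∎

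Finally, the classical convergence theory makes no distinction among second-order retractions. Uniform complexity does, and the order of approximation does not decide it.

**Theorem 6.3 (dependence on the retraction)** *Consider the setting of Section 5.2 with $n\ge3$. For every integer $i\ge2$, there is an analytic retraction with $\varphi(\Omega)=\exp(\Omega)+O(\|\Omega\|^{2i})$ that has the following property. For all small $\epsilon$, there are $A$ with $\|A\|_2\le1$ and $Q_0$ for which Algorithm 1 needs at least $c\,\epsilon^{-1/(4i)}$ iterations to reach $e\le\epsilon$. This holds with or without sorting, and for all steps with $q(\eta_k)<0$. The constant $c>0$ depends only on $n$, $i$ and $\bar\Delta$.*

*Proof.* Let $\Xi$ generate the rotations in the coordinate plane $(1,n)$, and set

$$\varphi(\Omega)=\exp(\Omega)\exp\big(\arctan(\|\Omega\|^{2i})\,\Xi\big).$$

Let $E=\operatorname{diag}(1,0,\dots,0)$, $\delta=26n^2\epsilon$ and $A=-\frac12E-\delta N$. Then

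$$e(Q)=\tfrac12\big(\mu_1-\langle Q^TEQ,N\rangle\big)+\tfrac\delta2\|[N,Q]\|^2\ge\tfrac14\|[E,Q]\|^2+\tfrac\delta2\|[N,Q]\|^2 .$$

Let $Q_0$ be a rotation in the plane $(2,3)$ with squared sine $1/(13n^2)$, so that $e_0=2\epsilon$. All gaps are at least $\delta$. By (19), the diagonal of $B$ is strictly increasing whenever $e\le2\epsilon$, so sorting has no effect.

Every iterate satisfies $\|[E,Q_k]\|=O(\sqrt\epsilon)$. An accepted step $\Omega$ therefore has $\|[E,\varphi(\Omega)]\|=O(\sqrt\epsilon)$.

Relations (13), (16) and (18) do not involve the retraction. They give

$$0>q(\Omega)\ge-2\sqrt e\,z+\tfrac12z^2-19\nu e\bar\Delta^2,$$

so $z=O(\sqrt\epsilon)$. Since $a_1\ge\frac12$, it follows from (16) that $\|[E,\Omega]\|=O(\sqrt\epsilon)$. For $\Omega_0=E\Omega E+\bar E\Omega\bar E$, we conclude that

$$\sqrt2\,\sin\arctan(\|\Omega_0\|^{2i})=\|[E,\varphi(\Omega_0)]\|=O(\sqrt\epsilon).$$

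Every accepted step thus has length $O(\epsilon^{1/(4i)})$. To reach $e\le\epsilon$, the quantity $\|[N,Q]\|^2$ must fall from $2/(13n^2)$ to at most half that value. This requires moving a distance bounded below independently of $\epsilon$. ∎

## 7 Conclusion

With a shifted inner iteration, a block-preserving retraction and a means of leaving saddle points, RTR solves the three matrix problems of [ABG04] in $\mathrm{poly}(n)\log\log(1/\epsilon)$ iterations of exact arithmetic. The bound holds for all matrices of norm at most one and all initial points. Multiple and clustered eigenvalues do not affect it, whereas the choice of retraction does.

The analysis does not cover truncated CG used with neither sorting nor eigensteps. That method can stop at a saddle point, and we do not know whether it reduces the gradient norm at a matrix-independent linear rate. The correct dependence on $n$ and the effect of rounding errors also remain open.

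## References

[ABBC21] N. Agarwal, N. Boumal, B. Bullins, and C. Cartis, *Adaptive regularization with cubics on manifolds*, Math. Program. **188** (2021), 85–134.

[ABG04] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *Trust-region methods on Riemannian manifolds with applications in numerical linear algebra*, Proceedings of MTNS, 2004.

[ABG07] P.-A. Absil, C. G. Baker, and K. A. Gallivan, *Trust-region methods on Riemannian manifolds*, Found. Comput. Math. **7** (2007), 303–330.

[AG09] P.-A. Absil and K. A. Gallivan, *Accelerated line-search and trust-region methods*, SIAM J. Numer. Anal. **47** (2009), 997–1018.

[AV22] F. Alimisis and B. Vandereycken, *Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent*, arXiv:2209.03480.

[Bac10] F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat. **4** (2010), 384–414.

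[BAC19] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal. **39** (2019), 1–33.

[BG06] E. Bombieri and W. Gubler, *Heights in Diophantine geometry*, Cambridge University Press, 2006.

[Bha97] R. Bhatia, *Matrix analysis*, Springer, 1997.

[Bro91] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. **146** (1991), 79–91.

[CGT00] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-region methods*, SIAM, 2000.

[DJSB26] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, arXiv:2603.15494.

[Doi23] N. Doikov, *Minimizing quasi-self-concordant functions by gradient regularization of Newton method*, arXiv preprint, 2023.

[GR24] F. Goyens and C. W. Royer, *Riemannian trust-region methods for strict saddle functions with complexity guarantees*, arXiv:2402.07614.

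[HM94] U. Helmke and J. B. Moore, *Optimization and dynamical systems*, Springer, 1994.

[HNS95] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. **72** (1995), 21–37.

[LFQY04] D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita, *Regularized Newton methods for convex minimization problems with singular solutions*, Comput. Optim. Appl. **28** (2004), 131–147.

[Par98] B. N. Parlett, *The symmetric eigenvalue problem*, SIAM, 1998.

[PC99] V. Y. Pan and Z. Q. Chen, *The complexity of the matrix eigenproblem*, Proceedings of STOC, 1999, pp. 507–516.

[RB23] Q. Rebjock and N. Boumal, *Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404.

[Ren87] J. Renegar, *On the worst-case arithmetic complexity of approximating zeros of polynomials*, J. Complexity **3** (1987), 90–113.

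[VY96] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program. **74** (1996), 79–120.

[Yua00] Y. Yuan, *On the truncated conjugate gradient method*, Math. Program. **87** (2000), 561–573.
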